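# On root-n dimension reduction with independent blocks of predictors

Claude

*Autonomous unpublished manuscript*

**Abstract** Sliced inverse regression depends on the linearity condition, which can fail even for independent predictors. We show that independence can take the place of this condition. Let a fixed number of predictors range over a cube and fall into two or more known independent blocks, whose unknown densities lie between known positive bounds. Suppose that the central dimension reduction (CDR) space stays at a positive angle from every block and that the signal is bounded below. If the link has logarithmic smoothness $b\ge0$ and all block densities but the first have logarithmic smoothness $a\ge0$, the minimax rate for the whole CDR space is $n^{-\min(a+b,1/2)}$, whatever its dimension. The root-n rate is thus attainable with no smoothness of the densities, or with none of the link. Without independence, the minimax rate is $(\ln n)^{-b}$. We prove asymptotic normality for $a+b\ge1/2$, and semiparametric efficiency when the link has finite Fisher information. The Bayes information criterion (BIC) of Zhu and Yu, applied to our kernel matrix, is consistent for a nonzero dimension when $a+b\ge1/4$. For independent coordinates, the normality and BIC results need no angle condition.

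**Keywords:** balancing weights, Bayes information criterion, dimension reduction, linearity condition, minimax rate, semiparametric efficiency

**MSC(2020):** 62H12, 62G20, 62C20

## 1 Introduction

Let $Y$ be a real response and $X=(X_1,\dots,X_p)^{\mathrm T}$ a vector of predictors. Dimension reduction looks for a matrix $B$ such that

$$Y\perp\!\!\!\perp X\mid B^{\mathrm T}X.\tag{1.1}$$

The smallest column space of such a matrix is the CDR space $S$, and $K=\dim S$ is the structural dimension [1, 2]. We write $P$ for the orthogonal projector onto $S$ and $Q=I-P$. By the link we mean the conditional law of $Y$ given $X$. Sliced inverse regression (SIR) uses the matrix $\Lambda=\mathrm{Cov}\{E(X|Y)\}$. For standardized predictors, its columns lie in $S$ under the linearity condition

$$E(X\mid PX)=PX.\tag{1.2}$$

Zhu and Yu [3] estimated $\Lambda$ by least squares splines. They proved root-n normality, introduced weights in pursuit of efficiency under heteroscedasticity, and proposed a BIC intended for general predictors. Six of their seven simulation designs have independent coordinates, several of them skewed or heavy-tailed. Independence does not imply (1.2), however. When (1.2) fails, $\Lambda$ itself can have the wrong range and rank (see Sec. 4). This raises the question of what independence alone can deliver.

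Existing ways of avoiding (1.2) put a model or a smoothness assumption in its place. Li and Dong [4] model $E(X|B^{\mathrm T}X)$. The smoothing methods of Xia [5] and of Dalalyan, Juditsky and Spokoiny [6] reach the root-n rate for smooth links when $K\le3$ and $K\le4$, respectively. Ma and Zhu [7] found the efficiency bound and attained it under smoothness conditions that strengthen with $K$. Average derivative and integral transform methods [8–10] estimate a smooth $p$-variate density. Related methods treat the design density or its score as known or separately estimated [11, 12]. Lewbel [13] used inverse density weighting of one special regressor in qualitative response models.

We show that a single independence relation almost removes the need for smoothness. Let $X\in[0,1]^p$ consist of independent blocks, with unknown dependence inside each block and densities bounded away from zero and infinity. Smoothness is measured on a logarithmic scale: order $b$ means, roughly, an $L^2$ modulus of continuity $\{\ln(1/\delta)\}^{-b}$. Hölder functions of any positive order, and indicators of convex sets, are smooth of every order on this scale. Let the link have order $b$ and all block densities but the first have order $a$. With the signal bounded below, the minimax rates for $S$ are as follows.

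| Design | Minimax rate |
|---|---|
| One block (no independence) | $(\ln n)^{-b}$ |
| Two or more blocks, each at a positive angle from $S$ | $n^{-\min(a+b,\,1/2)}$ |

In the second case, the efficiency bound of [7] is attained as soon as the link has finite Fisher information. This holds for every admissible $K$ and with no smoothness of any block density. We know of no earlier root-n result with unknown design, arbitrary $K$ and no linearity condition under comparably weak smoothness.

The method reweights each block so that the Fourier coefficients of its weighted density are close to those of the uniform density. The weighted density need not be close to uniform at any useful rate in $L^2$. But the link is constant along $S^\perp$, so integrating it against a product of blocks acts as a convolution, and the largest Fourier coefficient then controls the bias.

This last step is the Cauchy–Schwarz argument familiar from Roth's theorem [14]. Root-n estimation of convolutions goes back to Frees [15]. Balancing weights are standard in causal inference [16], where they give efficiency with rough densities if the regression lies in a Donsker class [17]. Our link classes are far larger. Our sequential construction of the weights adapts defensive forecasting [18]; see also [19].

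Sec. 2 defines the estimator and gives its rate, limit law and efficient version. Sec. 3 treats the structural dimension, and Sec. 4 gives examples. The Appendix contains the precise conditions and all proofs.

## 2 Estimation by Fourier balancing

### 2.1 The kernel matrix

Throughout, $p\ge2$ is fixed, $n\ge3$ and $X\in[0,1]^p$. After an increasing transformation we may take $Y\in(0,1)$. The blocks $X^{(1)},\dots,X^{(q)}$ have dimensions $p_j$, coordinate subspaces $V_j\subseteq\mathbb R^p$ and densities $f_j$. Put $f=\prod_jf_j$ and $F_t(x)=\Pr(Y\le t\mid X=x)$. Integrals without a measure are Lebesgue integrals over the unit cube, and matrix norms are operator norms.

For integer vectors $k$, let $\phi_k(x)=\exp(2\pi\mathrm i\,k^{\mathrm T}x)$ and $\hat u(k)=\int u\bar\phi_k$. Logarithmic smoothness is measured by

$$\|u\|_{(a)}^2=\sum_k|\hat u(k)|^2\ell(k)^{2a},\qquad \ell(k)=\ln(e+|k|).$$

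The conditions are listed in Subsection 5.1. In brief:

- (i) is independence of the blocks, with $1/M\le f_j\le M$;
- (ii) and (iii) bound the smoothness norms of the densities and of the link by $R$;
- (iv) is the angle condition, and (v) is the signal condition;
- (vi) is finite Fisher information.

Let $\chi_0$ be the B-spline of order $p+4$ with equally spaced knots and support $[0,1]$. It belongs to $C^{p+2}(\mathbb R)$ and is positive on $(0,1)$. Define

$$h_z(x)=\exp(z^{\mathrm T}x)\prod_{l=1}^p\chi_0(x_l),\qquad z\in[0,1]^p.$$

Let $\mathbb H$ be the space of square integrable $\mathbb R^p$-valued functions of $(z,t)\in[0,1]^{p+1}$. Matrices act on $\mathbb H$ pointwise. For $\Theta_1,\Theta_2\in\mathbb H$, write $\Theta_1\Theta_2^*=\int\Theta_1\Theta_2^{\mathrm T}\,dz\,dt$. Define $T(x,y)\in\mathbb H$ by

$$T(x,y)(z,t)=1\{y\le t\}\nabla h_z(x),$$

and put

$$\Theta=E\{T(X,Y)/f(X)\},\qquad \Gamma=\Theta\Theta^*.\tag{2.1}$$

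Thus $\Theta(z,t)=\int F_t\nabla h_z$, and the $p\times p$ matrix $\Gamma$ depends only on the link. The following fact is in the spirit of [8–10].

**Theorem 1.** *Under condition* (i), *the CDR space exists and equals* $\mathrm{Span}(\Gamma)$.

### 2.2 The weights

We observe $2n$ independent copies of $(X,Y)$. The predictors in one half, called auxiliary, are used to construct a substitute for $1/f$.

Fix a block of dimension $d$, and let $\xi_1,\dots,\xi_n$ be its auxiliary observations. Let $\mathcal F$ be the set of functions $u$ on $[0,1]^d$ with $1/M\le u\le M$. If $a>0$ and the block is not the first, require also that $\|u\|_{(a)}\le R$.

Let $\mathcal D$ list the functions $\varphi=\pm\cos(2\pi k^{\mathrm T}x)$ and $\pm\sin(2\pi k^{\mathrm T}x)$ with $\ell(k)\le n$, and put $\ell_\varphi=\ell(k)$. Add one more index $\circ$, with $\ell_\circ=1$. For every index set

$$\tau_\varphi=\frac{(\ell_\varphi/n)^{1/2}}{4M^2},\qquad m_{0,\varphi}=\exp\{-(d+1)\ell_\varphi\}.$$

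For $i=1,\dots,n$, carry out three steps.

1. Form $\Phi_i=\sum_{\varphi\in\mathcal D}\tau_\varphi m_{i-1,\varphi}\varphi$ and $\alpha_i=\tau_\circ m_{i-1,\circ}$.
2. Let $u_i$ maximize $\int(\Phi_i\ln u-\alpha_i/u)$ over $\mathcal F$, and put $\omega_i=1/u_i$.
3. Update every index by $m_{i,\varphi}=m_{i-1,\varphi}(1+\tau_\varphi\Delta_{i,\varphi})$, where

$$\Delta_{i,\varphi}=\omega_i(\xi_i)\varphi(\xi_i)-\int\varphi\quad(\varphi\in\mathcal D),\qquad \Delta_{i,\circ}=\omega_i(\xi_i)^2-\int\omega_i .$$

Without the norm constraint, $\omega_i$ is simply $-\Phi_i/\alpha_i$ clipped to $[1/M,M]$. With it, $\mathcal F$ is compact in $L^2$, and we take a measurable choice of maximizer.

The weight of the block is $w_j=n^{-1}\sum_i\omega_i$, and $W(x)=\prod_jw_j(x^{(j)})$. Writing $\mathbb E_n$ for the average over the other half of the sample, define

$$\Theta_n=\mathbb E_n(WT),\qquad \Gamma_n=\Theta_n\Theta_n^*.\tag{2.2}$$

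Let $P_n$ project onto the $K$ leading eigenvectors of $\Gamma_n$. The construction uses the blocks and $M$. It uses $a$ and $R$ only when $a>0$, and it never uses $b$.

### 2.3 Minimax rates

Put $\gamma=\min(a+b,1/2)$. Constants $c,C>0$ depend only on the block sizes, on $K$, and on the constants in the conditions.

**Theorem 2.** *Let $q\ge2$, $1\le K\le p-\max_jp_j$ and $a,b\ge0$. Let $\mathcal P$ be the class of laws with structural dimension $K$ that satisfy* (i)–(v). *Then*

$$\sup_{\mathcal P}E\|P_n-P\|\le Cn^{-\gamma}.$$

*If $M,R$ are large enough and the constants $\eta,\kappa$ in* (iv) *and* (v) *are small enough, every estimator $P'$ satisfies*

$$\sup_{\mathcal P}E\|P'-P\|\ge cn^{-\gamma}.$$

*In particular, the minimax rate is then root-n if and only if $a+b\ge1/2$.*

The choice $(a,b)=(0,1/2)$ imposes no smoothness on any density. The choice $(a,b)=(1/2,0)$ imposes none on the link. The range of $K$ is exactly the range in which a nonzero $S$ can satisfy (iv).

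The next theorem shows that neither independence nor the angle condition can simply be deleted. It includes the case $q=1$.

**Theorem 3.** *Let $q\ge1$, $p_1\ge2$, $1\le K<p$ and $a,b\ge0$. Consider the laws with structural dimension $K$ that satisfy* (i)–(iii) *and* (v), *with $M,R$ large enough and $\kappa$ small enough. The minimax value of $E\|P'-P\|$ over this class is of exact order $(\ln n)^{-b}$.*

### 2.4 Asymptotic normality and efficiency

#### 2.4.1 The limit law

To obtain a normal limit, we remove the remaining imbalance at low frequencies. Put $L=\exp\sqrt{\ln n}$. For $k\in\mathbb Z^{p_j}$, regard $\phi_k$ as a function of block $j$, and define

$$d_{jk}=\mathbb E_n(w_j\bar\phi_k)-1\{k=0\},\qquad
\tilde\Theta_n=\Theta_n-\sum_{j=1}^q\ \sum_{k\in\mathbb Z^{p_j},\,|k|\le L}d_{jk}\,\mathbb E_n(W\phi_kT).\tag{2.3}$$

Let $\tilde P_n$ project onto the $K$ leading eigenvectors of $\tilde\Theta_n\tilde\Theta_n^*$, and put $\tilde Q_n=I-\tilde P_n$. Here (iv) can be weakened to (iv′): each $V_j$ either lies in $S$ or meets it only in $0$. For blocks of size one, every $S$ has this property.

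**Theorem 4.** *Assume* (i)–(iii) *and* (iv′), *with $K\ge1$ and $a+b\ge1/2$. Let $\Gamma^+$ be the Moore–Penrose inverse of $\Gamma$, and put*

$$\zeta=Q\Big\{T/f-\sum_{j=1}^qE(T/f\mid X^{(j)})\Big\},\qquad \psi=\zeta\Theta^*\Gamma^+ .$$

*Then $\psi$ is bounded with mean zero, and*

$$\tilde P_n-P=\mathbb E_n(\psi+\psi^{\mathrm T})+o_p(n^{-1/2}).$$

*Hence $\sqrt n(\tilde P_n-P)$ is asymptotically normal.*

#### 2.4.2 Efficient weighting

In [3] the weighted and unweighted estimators have the same limit. Here one weighted least squares step reaches the efficiency bound. The step is a minimum discrepancy fit as in [21], regularized as in [22]. Define the operator

$$\Omega_n=\mathbb E_n\{W^2(\tilde Q_nT)\otimes(\tilde Q_nT)\}+(\ln n)^{-1}I$$

on $\mathbb H$. Among the matrices with $A=\tilde Q_nA\tilde P_n$, let $A_n$ minimize

$$\|\Omega_n^{-1/2}(\tilde Q_n-A)\tilde\Theta_n\|^2 .\tag{2.4}$$

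Compute $\tilde P_n+A_n+A_n^{\mathrm T}$, repeat with the two halves exchanged, and average the two matrices. Let $P_n^{w}$ project onto the $K$ leading eigenvectors of the average.

Let $s=\nabla_x\ln f(Y|X)$ be the score of the conditional density of $Y$. On the space $\mathcal A=\{A:A=QAP\}$ with the trace inner product, put

$$D=\{X-E(X|PX)\}s^{\mathrm T},\qquad \mathcal I=E(D\otimes D).$$

These are the efficient score and information of [7], in the local coordinates $\mathrm{Span}(P+A)$. Since $E(D|X)=0$, they remain the same when the design density is known.

**Theorem 5.** *Assume* (i), (iv) *and* (vi), *with $K\ge1$, and construct the weights with $a=0$. Then $\mathcal I$ is invertible and, with $\psi_{\rm eff}=\mathcal I^{-1}D$,*

$$P_n^w-P=\frac1{2n}\sum_{i=1}^{2n}(\psi_{\rm eff}+\psi_{\rm eff}^{\mathrm T})(x_i,y_i)+o_p(n^{-1/2}).$$

*Thus $P_n^w$ is semiparametrically efficient.*

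## 3 Estimating the structural dimensionality

By Theorem 1, the rank of $\Gamma$ is $K$, with no linearity or coverage condition. We can therefore insert $\Gamma_n$ in the criterion of [3]. With eigenvalues in decreasing order, let $\hat K$ maximize

$$\mathrm{BIC}(k)=n\,\frac{\sum_{i=1}^k\lambda_i(\Gamma_n)^2}{\sum_{i=1}^p\lambda_i(\Gamma_n)^2}-\frac{2k\ln n}{p},\qquad 1\le k\le p.\tag{3.1}$$

**Theorem 6.** *Assume* (i)–(iii) *and* (iv′), *with $K\ge1$ and $a+b\ge1/4$. Then $\Pr(\hat K=K)\to1$.*

Consequently Theorems 4 and 5 remain true when $\hat K$ is used in place of $K$.

## 4 Illustrative examples

The examples are analytic; we make no claim about small-sample performance.

**Example 1 (a spurious direction).** Let $X$ be uniform on $[0,1]^2$ and $Y=(X_1+2X_2)/3$, so that $K=1$. On $[0,1]$, $[1,2]$ and $[2,3]$, the function $E(X_1\mid 3Y=y)$ equals $y/2$, $1/2$ and $(y-1)/2$, respectively. It is not affine, whereas $E(X_1+2X_2|Y)=3Y$. Hence $\Lambda$ has rank two, and the BIC based on any consistent estimator of $\Lambda$ selects two with probability tending to one. Criterion (3.1) selects one.

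**Example 2 (a missed direction).** With the same $X$, let $Y=|X_1+X_2-1|$. Reflection through the center of the square gives $\Lambda=0$. Theorems 4 and 6 recover the direction $(1,1)^{\mathrm T}$ at the root-n rate.

**Example 3 (many indices and heteroscedasticity).** Take two independent blocks with arbitrary measurable densities between $1/M$ and $M$. Before transformation to $(0,1)$, let the response be

$$g(U)+\sigma(U)\varepsilon,\qquad U=B_1^{\mathrm T}X^{(1)}+B_2^{\mathrm T}X^{(2)} .$$

Suppose that $B_1$ and $B_2$ have full column rank, that $g$ and $\sigma>0$ are Lipschitz, and that $\varepsilon$ is normal and independent of $X$. Then (iv) and (vi) hold. Theorem 5 gives an efficient estimator, however large $K\ge1$ is.

**Example 4 (unbounded predictors).** The models $y=x_1+x_2+e$ and $y=x_1(1+x_1+x_2)+e$ were simulated in [3], with designs that include independent $\chi_1^2-1$ or $t_3$ predictors. Keep only the observations in a fixed box inside the support, and rescale the box to the unit cube. This preserves independence and the link, and gives (i) for a suitable $M$. For these polynomial links it also preserves the CDR space, up to the rescaling. Theorems 4 and 6 then apply. Discrete predictors are not covered.

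## 5 Appendix

### 5.1 Some assumptions

(i) The blocks are independent, and $1/M\le f_j\le M$ on $[0,1]^{p_j}$.

(ii) If $a>0$, then $\|f_j\|_{(a)}\le R$ for $j\ge2$.

(iii) $\int_0^1\|F_t\|_{(b)}^2\,dt\le R^2$.

(iv) $|Qu|\ge\eta|u|$ for all $u\in V_j$ and all $j$, where $\eta>0$.

(iv′) For each $j$, either $V_j\subseteq S$ or $V_j\cap S=\{0\}$.

(v) $\lambda_K(\Gamma)\ge\kappa>0$.

(vi) Given $X=x$, the response has a density $f(y|x)$ with respect to a $\sigma$-finite measure $\mu$. Its square root has a weak $x$-gradient on $(0,1)^p$ that belongs to $L^2(dx\,d\mu)$.

**Remark 5.1.** For $b=0$, condition (iii) always holds with $R=1$. If $Y=g(X,\varepsilon)$ with $\varepsilon$ independent of $X$, then

$$\int_0^1|F_t(x)-F_t(x')|^2dt\le E|g(x,\varepsilon)-g(x',\varepsilon)|.$$

By Lemma 5.1, a Hölder bound of any positive order on the right side gives (iii) for every $b$, with some $R$. Condition (v) serves only for uniformity, since each single law satisfies it by Theorem 1. The lower bound in Theorem 2 uses the freedom of $f_1$. We do not claim that its exponent is sharp when $f_1$ is also assumed smooth.

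### 5.2 Proofs of theorems

We use the notation

$$G(x)=E(T\mid X=x),\qquad \rho_j=w_jf_j,\qquad r_j=\rho_j-1,\qquad \rho=Wf.$$

Thus $G(x)(z,t)=F_t(x)\nabla h_z(x)$ and $\Theta=\int G$. For a set $\mathcal T$ of blocks, put $\rho_{\mathcal T}=\prod_{j\in\mathcal T}\rho_j$. Let $Z$ be the largest of the variables that Lemma 5.2 provides for the $q$ blocks. For a function $H$ with values in $\mathbb H$ or its complexification, define

$$\|H\|_*^2=\sum_{k\in\mathbb Z^p}\|\hat H(k)\|^2\ell(k)^{2b}(1+|Qk|)^{2p},$$

and let $H^L$ be its Fourier partial sum over $|k|\le L$.

Let $E'$ denote expectation over a new observation with the auxiliary half fixed, and put $\nu_n=\mathbb E_n-E'$. If a function $\varphi$ depends on the data only through the auxiliary half, the conditional second moment of $\nu_n\varphi$ is at most $E'\|\varphi\|^2/n$. In particular,

$$\Theta_n=\int G\rho+\nu_n(WT),\qquad E\|\nu_n(WT)\|^2\le C/n.\tag{5.1}$$

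We also need some linear algebra. Let $\Gamma'=\Theta'\Theta'^*$ have $\lambda_K(\Gamma')>0$. Let $P'$ project onto its $K$ leading eigenvectors, and let $\Gamma'^-$ invert $\Gamma'$ on their span and vanish on the orthogonal complement. Since $P'=\Gamma'\Gamma'^-$,

$$QP'=(Q\Theta')\Theta'^*\Gamma'^-,\qquad \|P'-P\|=\|QP'\|\le\frac{\|Q\Theta'\|}{\lambda_K(\Gamma')^{1/2}}.\tag{5.2}$$

For any two projectors of rank $K$, block multiplication gives

$$P'-P=QP'P+PP'Q+O(\|P'-P\|^2).\tag{5.3}$$

**Proof of Theorem 1.** Suppose that $B$ satisfies (1.1) and $B^{\mathrm T}v=0$. Then $F_t$ is constant along $v$, so $\int F_t\,\partial_vh_z=0$. Hence $\mathrm{Span}(\Gamma)\subseteq\mathrm{Span}(B)$.

Conversely, let $\Gamma v=0$. For almost every $t$, the analytic function $z\mapsto\int F_t\,\partial_vh_z$ vanishes identically. Differentiating at $z=0$ gives $\int F_t\,\partial_v(h_0u)=0$ for all polynomials $u$, and by density for all $u\in C^1([0,1]^p)$. Every smooth function with compact support in the open cube has the form $h_0u$. Thus $\partial_vF_t=0$ there in the sense of distributions.

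This holds for every $v\in\ker\Gamma$, and the cube is convex. Mollification therefore shows that $F_t$ agrees almost everywhere with a function of the projection of $x$ onto $\mathrm{Span}(\Gamma)$. As this is true for a dense set of $t$, that space satisfies (1.1). ∎

**Proof of Theorem 2.** *Upper bound.* By (5.1) and Lemma 5.3, $E\|\Theta_n-\Theta\|\le Cn^{-\gamma}$. If $\|\Theta_n-\Theta\|\le\sqrt\kappa/2$, then $\lambda_K(\Gamma_n)\ge\kappa/4$. Since $Q\Theta=0$, (5.2) then gives

$$\|P_n-P\|\le2\kappa^{-1/2}\|\Theta_n-\Theta\|.\tag{5.4}$$

Otherwise (5.4) is trivial. The upper bound follows.

*A family of laws.* Number the coordinates so that $x_1$ is in block 1 and $x_2$ is in block 2. Let $\mathbf e_l$ be the unit vectors, and put $\beta=\mathbf e_1+\mathbf e_2$. There is a $K$-dimensional space $S_0\ni\beta$ that meets each $V_j$ only in $0$. Indeed, each $V_j$ embeds in $\mathbb R^p/\mathrm{Span}(\beta)$, and a generic $(K-1)$-dimensional subspace of this quotient meets all their images trivially, because $K-1+p_j\le p-1$.

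Let $P_1$ project onto $S_0\cap\beta^\perp$, and set

$$g_0(x)=\frac{\beta^{\mathrm T}x+|P_1x|^2}{16p},\qquad g_\delta(x)=g_0(x)+\delta x_1 .$$

Let $Y$ take two values in $(0,1)$, coded by $\varsigma=\pm1$. Write $\mathbb P(f,g)$ for the law with joint density $f(x)\{1+\varsigma g(x)\}/2$, and put $\mathbb Q_\delta=\mathbb P(1,g_\delta)$.

The CDR space of $\mathbb Q_\delta$ is spanned by $\beta+16p\delta\mathbf e_1$ and the range of $P_1$. Since $\mathbf e_1\notin S_0$, its distance from $S_0$ is of exact order $\delta$ for small $\delta$. The matrix $\Gamma$ is continuous in $g$ for the supremum norm, and it has rank $K$ at $g_0$. Hence (v) holds, with small $\kappa$, for all $g$ close enough to $g_0$. If such a $g$ is constant along $S_0^\perp$, its CDR space is exactly $S_0$. For small $\eta$, large $R$ and small $\delta$, we have $\mathbb Q_\delta\in\mathcal P$.

Suppose that a mixture of $2n$-fold products of laws in $\mathcal P$, all with CDR space $S_0$, has a likelihood ratio to $\mathbb Q_\delta^{2n}$ with second moment at most $C_1$. Let $\mathcal E$ be the event that an estimator is closer to $S_0$ than half the distance between the two spaces. By Cauchy–Schwarz, either $\mathbb Q_\delta^{2n}(\mathcal E)\ge1/(4C_1)$ or the mixture gives $\mathcal E$ probability at most $1/2$. In both cases the maximal risk is at least $c\delta$.

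Fix a small constant $c_0>0$. The single law $\mathbb Q_0$ gives a second moment of at most $(1+C\delta^2)^{2n}$. Taking $\delta=c_0n^{-1/2}$ proves the lower bound $cn^{-1/2}$.

*A hidden frequency.* For a positive integer $N$, let $\mathbb P_N=\mathbb P(f^N,g^N)$, where

$$f^N=\Big(1+\frac{x_1}2\cos2\pi Nx_1\Big)\big(1+c_0n^{-a}\cos2\pi Nx_2\big),$$

$$g^N=g_0+c_0n^{-b}\cos2\pi N(x_1+x_2).$$

Both factors of $f^N$ integrate to one. Put $J=7^{2n}$, and draw $N$ uniformly from $\{n(2J+i):1\le i\le J\}$. Since $\ln N\le Cn$, conditions (ii) and (iii) hold with a fixed $R$. Thus $\mathbb P_N\in\mathcal P$, and its CDR space is $S_0$.

Take $\delta=c_0^2n^{-a-b}/8$. The constant term of $\cos\theta_1\cos\theta_2\cos(\theta_1+\theta_2)$ is $1/4$. Expanding the cosines therefore gives

$$\mathcal L_N:=\frac{d\mathbb P_N}{d\mathbb Q_\delta}=1+\sum_{\nu\in\{-2,\dots,2\}^2\setminus\{0\}}c_\nu(x,\varsigma)\exp\{2\pi\mathrm iN(\nu_1x_1+\nu_2x_2)\}.$$

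The functions $c_\nu$ and their first derivatives are bounded uniformly in $n$, and $\mathcal L_N\le7$.

Let $N\ne N'$ and $\nu,\nu'\ne0$. Then $N\nu+N'\nu'$ has a coordinate of absolute value at least $n$. For $\nu'=-\nu$ this follows from $|N-N'|\ge n$. Otherwise it follows from $2nJ<N,N'\le3nJ$. Integration by parts in that coordinate gives, under $\mathbb Q_\delta$,

$$E(\mathcal L_N\mathcal L_{N'})=1+E\{(\mathcal L_N-1)(\mathcal L_{N'}-1)\}\le1+C/n .$$

Also $E\mathcal L_N^2\le7$. The likelihood ratio of the mixture thus has second moment at most

$$7^{2n}/J+(1+C/n)^{2n}\le1+e^{2C}.$$

This proves the lower bound $cn^{-a-b}$. ∎

**Proof of Theorem 3.** Since $\hat\rho$ is the product of the $\hat\rho_j$, Lemma 5.2 bounds the Fourier coefficients of $\rho-1$ by $CZ\{\ell(k)/n\}^{1/2}$. Split Parseval's sum for $\int G(\rho-1)$ at $|k|=n^{1/(4p)}$. By Cauchy–Schwarz and Lemma 5.3(a), the low frequencies contribute at most $CZn^{-1/4}$. The high frequencies contribute at most $C(\ln n)^{-b}\|\rho-1\|_2$. The upper bound now follows from (5.1) and (5.4).

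For the lower bound we use random signs, in the manner of Robins and Ritov [20]. Let $x_1$ and $x_2$ both belong to block 1. Define $g_0$ and $\mathbb Q_\delta$ as above, now with $\beta=\mathbf e_2$ and $S_0=\mathrm{Span}(\mathbf e_2,\dots,\mathbf e_{K+1})$.

Divide $[0,1]$ into $4n^2$ equal cells. On each cell, let $\vartheta$ equal an independent random sign on the left half and the opposite sign on the right half. Its squared $L^2$ distance from its translate by $\theta$ is at most $C\min(1,n^2\theta)$. Lemma 5.1 then gives $\|\vartheta\|_{(b)}\le C(\ln n)^b$. With $\delta=c_0(\ln n)^{-b}$, the laws

$$\mathbb P\big(1+x_1\vartheta(x_2)/2,\ g_0+2\delta\vartheta(x_2)\big)$$

belong to the class and have CDR space $S_0$.

Because $\vartheta^2=1$, the density of each of these laws is that of $\mathbb Q_\delta$ plus a term linear in $\vartheta(x_2)$. The mixture of their $2n$-fold products therefore agrees with $\mathbb Q_\delta^{2n}$ on the event that no two observations share a cell. This event has probability at least $1/2$. The total variation distance is thus at most $1/2$, and the maximal risk is at least $c\delta$. ∎

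**Proof of Theorem 4.** Let $\mathcal C$ be the set of blocks with $V_j\subseteq S$, and let $\mathcal T$ contain the others. The inequality in (iv) holds on $\mathcal T$ for some $\eta>0$.

For a bounded function $u$ of the blocks in $\mathcal C$, let $G[u]$ be the integral of $Gu$ over those blocks. The vector $Qk$ does not involve their coordinates. Applying Cauchy–Schwarz to the Fourier coefficients gives

$$\|G[u]\|_*\le\|u\|_2\|G\|_*,\qquad \|G[u]-G[u]^L\|_*\le\|u\|_2\|G-G^L\|_* .\tag{5.5}$$

Moreover $\int QG[u]=0$, since $F_tu$ is constant along $S^\perp$. Put $H=G[\rho_{\mathcal C}]$. Then

$$Q\int G\rho=Q\int H(\rho_{\mathcal T}-1).$$

By (5.1), (5.5) and Lemmas 5.2 and 5.3, for all $a,b\ge0$,

$$Q\Theta_n=O_p(n^{-\gamma}),\qquad \Theta_n\to\Theta\ \text{ in probability}.\tag{5.6}$$

Now let $\gamma=1/2$. There are $n^{o(1)}$ terms in (2.3), and

$$d_{jk}=\hat r_j(k)+\nu_n(w_j\bar\phi_k)$$

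has second moment at most $n^{-1+o(1)}$, uniformly for $|k|\le L$. Hence

$$\tilde\Theta_n-\Theta_n=O_p(n^{-1/2+o(1)}).\tag{5.7}$$

Next consider $Q\mathbb E_n(W\phi_kT)$, whose conditional mean is $Q\int G\phi_k\rho$.

- For $j\in\mathcal T$, apply Lemma 5.3(b) to $H\phi_k$, noting that $\|H\phi_k\|_*\le C\ell(k)^b(1+|k|)^p\|H\|_*$. The mean squared distance of $Q\mathbb E_n(W\phi_kT)$ from $Q\int H\phi_k$ is at most $n^{-1+o(1)}$.
- For $j\in\mathcal C$, apply the lemma to $G[\rho_{\mathcal C}\phi_k]$. The same bound holds for the mean squared distance from zero.

Let $H_j^L$ be the integral of $H^L$ over all blocks except the $j$th. After multiplication by $Q$, the double sum in (2.3) is therefore

$$Q\sum_{j\in\mathcal T}\Big\{\int H^Lr_j+\nu_n(w_jH_j^L)\Big\}+O_p(n^{-1+o(1)}).$$

The remaining bias of $Q\tilde\Theta_n$ is $Q$ times

$$\int(H-H^L)(\rho_{\mathcal T}-1)+\int H^L\Big(\rho_{\mathcal T}-1-\sum_{j\in\mathcal T}r_j\Big).$$

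The first integral is bounded by Lemma 5.3(b) and (5.5). The second is a sum of $n^{o(1)}$ terms, each containing at least two factors $\hat r_j(k)$ with $|k|\le L$. We conclude that

$$Q\tilde\Theta_n=\nu_nQ\Big(WT-\sum_{j\in\mathcal T}w_jH_j^L\Big)+O_p(n^{-1/2})\|G-G^L\|_*+O_p(n^{-1+o(1)}).\tag{5.8}$$

Since $\|G\|_*<\infty$, we have $\|G-G^L\|_*\to0$.

Let $G_j$ be the integral of $G$ over all blocks except the $j$th. Then $G_j/f_j=E(T/f\mid X^{(j)})$, and $QG_j=0$ for $j\in\mathcal C$. By Lemma 5.2, $w_j\to1/f_j$ for every $j$ and $H_j^L\to G_j$ for $j\in\mathcal T$, in $L^2$ and in probability. Thus (5.8) gives $Q\tilde\Theta_n=\nu_n\zeta+o_p(n^{-1/2})$. The function $\zeta$ is bounded, and it is centered because $Q\Theta=0$. The theorem now follows from (5.2), (5.3), (5.6) and (5.7). ∎

**Proof of Theorem 5.** Under (vi), the score $s$ is a square integrable function of $(PX,Y)$ with values in $S$. It satisfies

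$$E(s|X)=0,\qquad \nabla F_t(X)=E(s\,1\{Y\le t\}\mid X).$$

The periodic extension of $F_t$ therefore has $L^2$ modulus of continuity $O(\theta^{1/2})$, uniformly in $t$. By Lemma 5.1, (iii) holds for every $b$.

Use (5.8) with $a=0$ and $b=1/2$. Here $\mathcal C$ is empty and $H=G$. Lemma 5.3(a) with $b=9/2$, together with $\ell(k)\ge\sqrt{\ln n}$ for $|k|>L$, shows that $\|G-G^L\|_*\le C(\ln n)^{-2}$. Thus

$$Q\tilde\Theta_n=\nu_nQ\Big(WT-\sum_jw_jG_j^L\Big)+O_p\{n^{-1/2}(\ln n)^{-2}\}.\tag{5.9}$$

Also $\tilde P_n-P=O_p(n^{-1/2})$ and $\tilde\Theta_n-\Theta=O_p(n^{-1/2+o(1)})$.

*Step 1: an identity.* For $A\in\mathcal A$, put $D_A=\mathrm{tr}(A^{\mathrm T}D)$. Let $v\in S^\perp$. Both $\nabla F_t$ and $E(X|PX)$ are constant along $v$. Integrating by parts twice gives

$$\int\{x-E(X|PX=Px)\}^{\mathrm T}A\nabla F_t\ \partial_vh_z=-\int h_z\,v^{\mathrm T}A\nabla F_t=v^{\mathrm T}A\Theta(z,t).$$

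That is,

$$A\Theta=E(D_A\,QT/f).\tag{5.10}$$

The map $A\mapsto A\Theta$ is injective on $\mathcal A$ by Theorem 1. Hence $\mathcal I$ is invertible.

*Step 2: $D_A$ lies in the $L^2$ closure of $\{\langle u,QT\rangle/f:u\in\mathbb H\}$.* Let $U\in L^2$ be orthogonal to this space. The argument of Theorem 1, applied to $E(U1\{Y\le t\}|X)$ in place of $F_t$, shows that this conditional mean is a function of $PX$ for almost every $t$.

Put $U_0=E(U|PX,Y)$. By (1.1), $E\{(U-U_0)1\{Y\le t\}\mid X\}=0$ for these $t$. Hence $U=U_0$. Since $E(D_A|PX,Y)=0$, we obtain $E(UD_A)=0$, which proves the claim.

*Step 3: the weighting recovers $D_A$.* Define

$$\bar\Omega_n=E'\{W^2(QT)\otimes(QT)\}+(\ln n)^{-1}I,\qquad u_A=\bar\Omega_n^{-1}A\Theta,\qquad J_u=W\langle u,QT\rangle .$$

By (5.10), $\langle u,A\Theta\rangle=E'(J_uD_A/\rho)$. Consequently $u_A$ minimizes

$$E'(J_u-D_A/\rho)^2+\|u\|^2/\ln n .$$

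The function $\rho$ is bounded away from zero and infinity, and it tends to one in $L^2$ in probability. For fixed $u$, the criterion therefore tends to $E(\langle u,QT\rangle/f-D_A)^2$, which Step 2 makes arbitrarily small. It follows that

$$E'(J_{u_A}-D_A)^2\to0,\qquad \langle u_A,A'\Theta\rangle\to E(D_AD_{A'})\tag{5.11}$$

in probability, for all $A,A'\in\mathcal A$.

Conditioning on $X$ in the first limit shows that $W\langle u_A,QG\rangle\to0$ in $L^2$. The same is then true of each $w_j\langle u_A,QG_j^L\rangle$. Since $\|u_A\|\le C\ln n$, (5.9) yields

$$\langle u_A,Q\tilde\Theta_n\rangle=\mathbb E_nD_A+o_p(n^{-1/2}).\tag{5.12}$$

*Step 4: the least squares step.* Put $A_0=\tilde Q_nP\tilde P_n$. By (5.3) and the rates above,

$$P=\tilde P_n+A_0+A_0^{\mathrm T}+O_p(n^{-1}),\qquad \tilde Q_n\tilde\Theta_n=A_0\tilde\Theta_n+Q\tilde\Theta_n+O_p(n^{-1}).$$

So $A_n-A_0$ is the weighted least squares coefficient in (2.4) for the response $Q\tilde\Theta_n+O_p(n^{-1})$.

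The triples $(\Omega_n,\tilde\Theta_n,\tilde P_n)$ and $(\bar\Omega_n,\Theta,P)$ differ by $O_p(n^{-1/2+o(1)})$. Both operators lie between $I/\ln n$ and $CI$, and $A\mapsto A\Theta$ is injective. Replacing the first triple by the second in the normal equations thus changes the coefficient by $O_p(n^{-1+o(1)})$. By (5.11) and (5.12),

$$A_n-A_0=\mathcal I^{-1}\mathbb E_nD+o_p(n^{-1/2}).$$

Hence $\tilde P_n+A_n+A_n^{\mathrm T}-P=\mathbb E_n(\psi_{\rm eff}+\psi_{\rm eff}^{\mathrm T})+o_p(n^{-1/2})$. Average this over the two halves. Passing to the leading projector preserves the expansion, because the derivative of that map at $P$ fixes every $A+A^{\mathrm T}$ with $A\in\mathcal A$. ∎

**Proof of Theorem 6.** By (5.6), $\Gamma_n\to\Gamma$ in probability. For $k<K$, the ratio $\{\mathrm{BIC}(K)-\mathrm{BIC}(k)\}/n$ therefore has a positive limit.

For $i>K$, the Courant–Fischer theorem and (5.6) give

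$$\lambda_i(\Gamma_n)\le\|Q\Theta_n\|^2=O_p(n^{-2\gamma}).$$

Since $\gamma\ge1/4$, we have $n\lambda_i(\Gamma_n)^2=O_p(1)$. For $k>K$, it follows that

$$\mathrm{BIC}(K)-\mathrm{BIC}(k)=2(k-K)\ln n/p+O_p(1)\to\infty .\qquad∎$$

### 5.3 Some useful lemmas

**Lemma 5.1.** *For $a>0$ and $u$ extended periodically,*

$$\|u\|_{(a)}^2\asymp\|u\|_2^2+\sum_l\int_0^1\|u(\cdot+\theta\mathbf e_l)-u\|_2^2\,\{\ln(e/\theta)\}^{2a-1}\frac{d\theta}\theta .$$

*For $a\ge0$ and bounded $u,v$, we have $\|uv\|_{(a)}\le C(\|u\|_{(a)}+\|v\|_{(a)})$. If $u$ is also bounded below by a positive constant, then $\|1/u\|_{(a)}\le C\|u\|_{(a)}$. Here $C$ may depend on these bounds.*

*Proof.* By Parseval's identity, the first claim reduces to

$$\int_0^1\sin^2(\pi m\theta)\{\ln(e/\theta)\}^{2a-1}\frac{d\theta}\theta\asymp\ell(m)^{2a},\qquad m=1,2,\dots$$

The interval $(0,1/m)$ contributes a positive amount that is at most $C\ell(m)^{2a-1}$. On each later period of the sine, the weight varies by a bounded factor. The rest of the integral is thus comparable to $\{\ln(em)\}^{2a}-1$. This proves the equivalence.

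For $a>0$, the other claims follow from the Lipschitz bounds for products and reciprocals. For $a=0$ they are immediate. ∎

**Lemma 5.2 (balancing).** *Under* (i) *and* (ii), *for each block there is a variable $Z$, determined by the auxiliary half, such that $EZ^2\le C$ and*

$$|\hat r_j(k)|\le Z\min[1,\{\ell(k)/n\}^{1/2}]\quad\text{for all }k.\tag{5.13}$$

*Moreover $1/M\le w_j\le M$, and $\|\rho_j\|_{(a)}\le C$ for $j\ge2$. For each fixed law, $\|r_j\|_2\to0$ in probability.*

*Proof.* The bounds on $w_j$ and $\|\rho_j\|_{(a)}$ follow from $u_i\in\mathcal F$ and Lemma 5.1.

The set $\mathcal F$ is convex and contains $f_j$. The derivative of the criterion in step 2, taken at $u_i$ in the direction of $f_j$, is therefore nonpositive:

$$\int(\omega_if_j-1)(\Phi_i+\alpha_i\omega_i)\le0.\tag{5.14}$$

Let $\mu_{i,\varphi}$ be the conditional mean of $\Delta_{i,\varphi}$ given $\xi_1,\dots,\xi_{i-1}$. Then

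$$\mu_{i,\varphi}=\int(\omega_if_j-1)\varphi\quad(\varphi\in\mathcal D),\qquad \mu_{i,\circ}=\int(\omega_if_j-1)\omega_i .$$

From here on, sums over $\varphi$ include $\circ$. Inequality (5.14) says that $\sum_\varphi\tau_\varphi m_{i-1,\varphi}\mu_{i,\varphi}\le0$. Also $|\Delta_{i,\varphi}|\le2M^2$, so that

$$|\tau_\varphi\Delta_{i,\varphi}|\le\tfrac12(\ell_\varphi/n)^{1/2}\le\tfrac12 .$$

Hence $\sum_\varphi m_{i,\varphi}$ is a positive supermartingale. Its final value $\Sigma_1$ satisfies $E\Sigma_1\le\sum_\varphi m_{0,\varphi}\le C$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\tau_\varphi\sum_i\Delta_{i,\varphi}\le\ln\Sigma_1+(d+1)\ell_\varphi+\ell_\varphi/4 .$$

By Hoeffding's lemma, the variable

$$\Sigma_2=\sum_\varphi m_{0,\varphi}\exp\Big\{\tau_\varphi\sum_i(\mu_{i,\varphi}-\Delta_{i,\varphi})-\ell_\varphi/8\Big\}$$

also has mean at most $C$. Each of its terms is at most $\Sigma_2$. Combining the two bounds and using $\ell_\varphi\ge1$, we obtain, simultaneously for all indices,

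$$\frac1n\sum_i\mu_{i,\varphi}\le Z_0(\ell_\varphi/n)^{1/2},\qquad Z_0=4M^2(\ln_+\Sigma_1+\ln_+\Sigma_2+2d+3).\tag{5.15}$$

Clearly $EZ_0^2\le C$. For $\varphi\in\mathcal D$, the left side of (5.15) is $\int r_j\varphi$, and $\mathcal D$ contains both signs of each sine and cosine. For all $k$, including those with $\ell(k)>n$, we also have $|\hat r_j(k)|\le M^2$. This proves (5.13) with $Z=2Z_0$.

Finally, (5.15) for the index $\circ$ and convexity give $\int(w_j^2f_j-w_j)\le Z_0n^{-1/2}$. Therefore

$$\int r_j^2/f_j=\int(w_j^2f_j-w_j)-\int r_j/f_j\le Z_0n^{-1/2}-\int r_j/f_j .$$

Approximate $1/f_j$ in $L^2$ by a trigonometric polynomial. Since $r_j$ is bounded, (5.13) shows that the last integral tends to zero in probability. ∎

**Lemma 5.3 (control of the bias).** *Assume* (i)–(iii).

(a) $\|G\|_*\le C$.

(b) *Let $\mathcal T$ be a set of blocks such that $|Qu|\ge\eta|u|$ for all $u\in V_j$, $j\in\mathcal T$. Then, simultaneously for all $H$,*

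$$\Big\|\int H(\rho_{\mathcal T}-1)\Big\|\le CZn^{-\gamma}\|H\|_* .$$

*Proof.* (a) Let $v\in S^\perp$ be a unit vector. The function $F_t$ is constant along $v$, and the derivatives of $h_z$ up to order $p+2$ vanish on the boundary of the cube. Integrating by parts $p$ times along $v$ gives

$$(2\pi\mathrm i\,v^{\mathrm T}k)^p\,\widehat{F_t\nabla h_z}(k)=\widehat{F_t\,\partial_v^p\nabla h_z}(k).$$

The functions $\nabla h_z$ and $\partial_v^p\nabla h_z$ are bounded, periodic and Lipschitz, uniformly in $z$. By Lemma 5.1, their products with $F_t$ have $\|\cdot\|_{(b)}$ norm at most $C(1+\|F_t\|_{(b)})$. Square these bounds, sum over an orthonormal basis of $S^\perp$, integrate over $(z,t)$, and use (iii).

(b) Write

$$\rho_{\mathcal T}-1=\sum_{j\in\mathcal T}r_jU_j,\qquad U_j=\prod_{i\in\mathcal T,\ i>j}\rho_i .$$

No $U_j$ contains $\rho_1$. Hence $\|U_j\|_{(a)}\le C$ by Lemmas 5.1 and 5.2.

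Fix $j$ and write $k=(k',k'')$, where $k'$ is the part in block $j$. Since $\gamma\le1/2$ and $\gamma\le a+b$, (5.13) gives

$$|\hat r_j(k')|\le Zn^{-\gamma}\ell(k')^{a+b}.$$

The angle condition gives $\eta|k'|\le|Qk|+|k''|$. Thus $\ell(k')\le C\ell(Qk)\ell(k'')$, and

$$\ell(k')^{a+b}\le C\,\ell(k)^b\,\ell(k'')^a\,(1+|Qk|)^{1/2}.$$

The functions $r_j$ and $U_j$ depend on different blocks, so their product has Fourier coefficients $\hat r_j(k')\hat U_j(k'')$. This is where independence enters. By Parseval and Cauchy–Schwarz,

$$\Big\|\int Hr_jU_j\Big\|\le CZn^{-\gamma}\|H\|_*\Big\{\sum_{k''}|\hat U_j(k'')|^2\ell(k'')^{2a}\sum_{k'}(1+|Qk|)^{1-2p}\Big\}^{1/2}.$$

For fixed $k''$, the points $Qk$ are $\eta$-separated and lie in an affine space of dimension $p_j<2p-1$. The inner sum is therefore bounded uniformly in $k''$. The expression in braces is then at most $C\|U_j\|_{(a)}^2\le C$. Summing over $j$ completes the proof. ∎

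**Remark 5.2 (computation).** The list $\mathcal D$ has size exponential in $n$, but any positive Sobolev smoothness of the link allows a polynomial size. Let $a=0$, and suppose that (iii) holds with $(1+|k|)^\sigma$ in place of $\ell(k)^b$, for a known $\sigma\in(0,1]$. Keep only the frequencies with $|k|\le n^{1/(2\sigma)}$.

The proof of Lemma 5.2 applies to the retained frequencies, and $|\hat r_j(k)|\le M^2$ holds for the others. Hence $|\hat r_j(k)|\le CZn^{-1/2}(1+|k|)^\sigma$ for all $k$. Lemma 5.3 holds with the same change of weight, because multiplication by a periodic Lipschitz function is bounded on this Sobolev space. The root-n upper bound of Theorem 2 is then attained by the explicit clipped weights. The number of operations is polynomial in $n$, with a degree that depends on $p$ and $\sigma$.
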